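# Optimal Policy Improvement Bounds for Gaussian Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

GIPO (Lu et al., 2026) learns from stale replay by damping importance ratios with a Gaussian weight in log-ratio space. Its performance bound carries an additive slack that stays positive even when all policies coincide. Under the same assumptions, we prove a bound whose penalty is never larger, vanishes with the divergences, and has the best possible coefficients for every discount factor and damping scale. For the objective whose gradient GIPO actually follows, we remove the slack altogether, at any level of staleness. Matching lower bounds determine the worst-case error of both objectives up to absolute constants. They show that, for the second objective, damping costs only a constant factor exactly when the scale $\sigma$ is at least of order $\sqrt{1-\gamma}$. With a constant scale, its sample average is a minimax rate-optimal estimator of the new return.

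## 1 Introduction

When interaction is expensive, a learner must reuse transitions gathered by earlier versions of its policy. The resulting importance ratios can have heavy tails, so practical methods clip or damp them. Damping controls variance but biases the surrogate objective, and an improvement guarantee has to account for that bias.

Lu et al. (2026, Theorem 5.2) give such a guarantee for the Gaussian weight. Their penalty has a trust-region term of order $(1-\gamma)^{-2}$ and an additive slack for the damping. For $\sigma\le1$, which includes their default settings, the slack exceeds every possible surrogate gain. The bound then cannot certify any improvement.

We determine how large the penalty has to be. The paper makes three contributions.

- **An optimal form of the GIPO bound.** We divide the trust-region term by at least $2/\sqrt{1-\gamma}$ and replace the slack by a term linear in the KL divergence. Neither resulting coefficient can be lowered (Theorem 5.3).
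- **Improvement without slack.** The GIPO update is the gradient of an integrated surrogate. For it we prove a lower bound that is exact at the current policy, however stale the data (Theorem 5.4). A penalized update then improves monotonically and approaches stationarity under bounded delay (Corollary 5.5).
- **Matching lower bounds.** We find the worst-case error jointly in the horizon, the damping scale and the divergences (Theorem 5.6), and then the minimax finite-sample rate (Theorem 5.7).

## 2 Related Work

### 2.1 Improvement Bounds under Policy Lag

Surrogate lower bounds originate with Kakade and Langford (2002) and were developed by Schulman et al. (2015) and Achiam et al. (2017). Queeney et al. (2021) and Meng et al. (2022) allow a separate behavior policy, with coefficients quadratic in the horizon. Qi et al. (2026) give finite-horizon bounds in total variation.

Li et al. (2025) obtain the horizon exponent $3/2$ by applying Pinsker's inequality to whole trajectory prefixes. Our Lemma 5.1 adapts their argument, and we do not claim that idea. These bounds concern the undamped surrogate. Substituting any of them into the analysis of Lu et al. leaves its slack unchanged.

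### 2.2 Smooth Weights and Their Bias

Ionides (2008) and Metelli et al. (2021) analyze truncated or smoothed importance weights through moments of the ratios. Hu et al. (2026) relate the variance of the weights to KL divergence when ratios are bounded. A KL trust region gives neither bounded ratios nor a bounded second moment.

SAPO (Gao et al., 2025) and VESPO (Shen et al., 2026) pair a smooth gradient weight with a saturating objective. We borrow this correspondence in Section 4. Sun et al. (2026) bound the deviation between gated and importance-weighted surrogate gradients. Our concern is the optimal error of a damped surrogate relative to the true return.

## 3 Preliminaries

### 3.1 MDP and Policy Divergences

Consider an MDP with countable states and actions, bounded rewards and discount $\gamma\in(0,1)$. Policies have full support. The proofs of the upper bounds apply equally to densities.

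Let $J(\pi)$ be the expected discounted return and $d_\pi$ the normalized discounted state occupancy. The behavior, current and candidate policies are $\mu$, $\pi$ and $\pi'$. As in Lu et al., the advantage $A=A_\pi$ satisfies $|A|\le\varepsilon$. An *instance* is an MDP with three such policies.

Write $\rho=\pi/\mu$ and $\rho'=\pi'/\mu$. Unless specified otherwise, $\mathbb E$ is over $s\sim d_\mu$ and $a\sim\mu(\cdot|s)$. Set
$$H=\frac1{1-\gamma},\qquad \Lambda=(1-\gamma)\sum_{t\ge1}\gamma^t\sqrt t .$$

With $D^{\max}_{\rm KL}(p,q)=\sup_s D_{\rm KL}(p(\cdot|s)\|q(\cdot|s))$, define
$$\ell=D^{\max}_{\rm KL}(\mu,\pi),\qquad \eta=D^{\max}_{\rm KL}(\pi,\pi'),\qquad \delta=D^{\max}_{\rm KL}(\mu,\pi').$$
Thus $\ell$ measures the lag and $\eta$ the step. The quantities $\bar\ell\le\ell$ and $\bar\delta\le\delta$ use the average over $d_\mu$ in place of the supremum. Divergences appearing in a bound are assumed finite.

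We also use the Hellinger distances $h_s(p,q)=\|\sqrt{p(\cdot|s)}-\sqrt{q(\cdot|s)}\|_2$ and $h=\sup_s h_s$. For any two distributions with Hellinger distance $h$,
$$D_{\rm TV}\le h,\qquad h^2\le D_{\rm KL}\le\chi^2,\qquad D_{\rm TV}\le\sqrt{D_{\rm KL}/2}$$
(Tsybakov, 2009, Chapter 2).

### 3.2 The GIPO Bound and Its Slack

The Gaussian weight is $\omega(\rho)=\exp(-(\log\rho)^2/(2\sigma^2))$. The undamped and attenuated surrogates are
$$L(\pi')=J(\pi)+H\,\mathbb E[\rho'A],\qquad \tilde L(\pi')=J(\pi)+H\,\mathbb E[\omega(\rho')\rho'A].$$
Theorem 5.2 of Lu et al. states that, for every $\tau>0$,
$$J(\pi')\ge\tilde L(\pi')-H\varepsilon\Big[4\gamma H\big(\sqrt{\ell\eta}+\eta\big)+S_\tau\Big],\qquad S_\tau=\frac{\tau^2}{2\sigma^2}+2e^{-\tau}+\sqrt{\frac\delta2}.\tag{1}$$

For $\sigma\le1$, the tangent bound $e^{-\tau}\ge(2-\tau)/e$ gives $S_\tau\ge4/e-2/e^2>1.2$. Since $\tilde L(\pi')\le J(\pi)+H\varepsilon$, the right side of (1) is then below $J(\pi)$ on every instance.

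## 4 The Integrated Gaussian Surrogate

### 4.1 The Surrogate Objective

GIPO does not differentiate through $\omega$, so its update is not the gradient of $\tilde L$. Define
$$F(\rho)=\int_0^\rho\omega(t)\,dt,\qquad L^\circ(\pi')=J(\pi)+H\,\mathbb E\big[(F(\rho')-F(\rho))A\big].$$

### 4.2 Useful Properties

**Same update.** For $\pi'=\pi_\theta$ we have $\nabla_\theta F(\rho')=\omega(\rho')\rho'\nabla_\theta\log\pi_\theta$. Up to the factor $H$, gradient ascent on $L^\circ$ is therefore the GIPO actor update.

**Exactness at the current policy.** We have $L^\circ(\pi)=J(\pi)$ for every $\mu$. This generally fails for $\tilde L$.

**Boundedness.** A Gaussian integral gives $0\le F\le F(\infty)<2.51\,\sigma e^{\sigma^2/2}$.

## 5 Theory Foundation

Each surrogate error splits into a state-shift part, $J-L$, and a damping part, $L-\tilde L$ or $L-L^\circ$. All proofs are in Appendix A.

**Lemma 5.1 (State shift).** We have $\Lambda\le\gamma\sqrt H$ and
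$$|J(\pi')-L(\pi')|\le4H\varepsilon\,D_{\rm TV}(d_\mu,d_{\pi'})\,\sup_sD_{\rm TV}(\pi(\cdot|s),\pi'(\cdot|s)).$$
For any policies $p,q$,
$$D_{\rm TV}(d_p,d_q)\le\min\Big\{\gamma,\ \Lambda h(p,q),\ \Lambda\sqrt{\tfrac12D_{\rm KL}^{\max}(p,q)},\ \gamma\sqrt{\tfrac H2\,\mathbb E_{s\sim d_p}D_{\rm KL}(p\|q)}\Big\}.$$

The damping part is governed by two scalar constants. With $\phi(\rho)=\rho-1-\log\rho$, let
$$\kappa_\sigma=\sup_{\rho\ne1}\frac{\rho(1-\omega(\rho))}{\phi(\rho)},\qquad \lambda_\sigma=\sup_{\rho\ne1}\frac{\sqrt\rho\,(1-\omega(\rho))}{|\sqrt\rho-1|},$$
and put
$$B_\sigma(d)=\min\{\kappa_\sigma d,\ \ 1-e^{-d}+d/\sigma^2,\ \ 1\}.$$

**Lemma 5.2 (Damping bias).** We have $\kappa_\sigma\le1+\sigma^{-2}$ and $\lambda_\sigma\le1+\sigma^{-1}$. Moreover,
$$|L(\pi')-\tilde L(\pi')|\le H\varepsilon\min\big\{B_\sigma(\bar\delta),\ (1+\sqrt2/\sigma)^2h(\mu,\pi')^2\big\},\tag{2}$$
$$|L(\pi')-L^\circ(\pi')|\le H\varepsilon\,h(\pi,\pi')\min\big\{2,\ \lambda_\sigma\big(2\,\mathbb E h_s(\mu,\pi)+h(\pi,\pi')\big)\big\}.\tag{3}$$

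### 5.1 An Optimal Performance Bound for GIPO

**Theorem 5.3 (Sharp bound for the attenuated surrogate).** Fix $\gamma\in(0,1)$ and $\sigma,\varepsilon>0$.

**(a)** On every instance,
$$|J(\pi')-\tilde L(\pi')|\le H\varepsilon\Big[2\Lambda\min\big\{\sqrt{\eta\delta},\ \sqrt{\ell\eta}+\eta\big\}+B_\sigma(\bar\delta)\Big].\tag{4}$$
In particular,
$$J(\pi')\ge\tilde L(\pi')-H\varepsilon\big(2\Lambda\sqrt{\eta\delta}+\kappa_\sigma\delta\big).\tag{5}$$

**(b)** Bound (4) improves (1) term by term: $2\Lambda\le4\gamma H/(2\sqrt H)$, and $B_\sigma(\bar\delta)\le S_\tau$ for all $\tau>0$.

**(c)** If $J(\pi')\ge\tilde L(\pi')-H\varepsilon(c_1\sqrt{\eta\delta}+c_2\delta)$ on all instances, then $c_1\ge2\Lambda$ and $c_2\ge\kappa_\sigma$.

**(d)** Replace $\omega(\rho')\rho'$ in $\tilde L$ by any multiplier $m(\rho')$ with $m(1)=1$ and $0\le m\le e^{\sigma^2/2}$. Then a bound as in (c) requires $c_2\ge\max\{1,\sigma^{-2}\}$.

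The Gaussian multiplier has maximum $e^{\sigma^2/2}$. By (d), its bias coefficient is within a factor of two of the best coefficient available under that cap. The factor tends to one as $\sigma\to0$ and as $\sigma\to\infty$.

For example, take $\gamma=0.99$, $\sigma=1$ and $\eta=\delta=10^{-4}$. The penalty in (1) exceeds $1.2H\varepsilon$, while the penalty in (5) is below $0.0022H\varepsilon$.

### 5.2 Monotonic Improvement without Slack

The term $\kappa_\sigma\delta$ is needed even when $\pi'=\pi$, so $\tilde L$ cannot certify arbitrarily small steps from stale data. The integrated surrogate avoids this obstruction.

**Theorem 5.4 (Slack-free bound).** On every instance,
$$|J(\pi')-L^\circ(\pi')|\le2H\varepsilon\Big(\gamma\sqrt H+1+\frac1\sigma\Big)\Big(\sqrt{\bar\ell\,\eta}+\eta\Big).\tag{6}$$
With $K=H\varepsilon(4\Lambda+2\lambda_\sigma)$, we also have
$$|J(\pi')-L^\circ(\pi')|\le K\,h(\pi,\pi')\big(h(\mu,\pi)+h(\pi,\pi')\big).\tag{7}$$
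For every $\gamma$ and $\sigma$, the lower bound on $J(\pi')$ in (7) fails if $K$ is replaced by any constant below $K/2$.

Bound (6) has the form of the first penalty in (1), with the lag averaged over the replay distribution and no second penalty.

Bounds (4)–(7) also hold for any weight lying between $\omega$ and $1$, even one that depends on $(s,a)$, because their proofs only bound $1-\omega$ from above. This covers the ratio clamp of Lu et al. and their advantage-aware variant, with $\sigma$ the smaller of its two scales.

**Corollary 5.5 (Progress under bounded delay).** Let $\Pi$ be a policy class on which $|A_\pi|\le\varepsilon$, let $\pi_0\in\Pi$, and let $k\ge1$. At round $n$, let $\mu_n=\pi_{n-j_n}$ with $0\le j_n\le\min\{k,n\}$, and form $L_n^\circ$ from $(\mu_n,\pi_n)$. Suppose $\pi_{n+1}$ maximizes
$$M_n(\pi')=L_n^\circ(\pi')-K\,h(\pi_n,\pi')\big(h(\mu_n,\pi_n)+2h(\pi_n,\pi')\big)$$
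over $\Pi$. Then $J(\pi_{n+1})\ge J(\pi_n)$ for all $n$, and
$$\sum_{n\ge0}G(\pi_n)\le\sup_\Pi J-J(\pi_0),\qquad G(\pi)=\sup_{\pi'\in\Pi}\big[J(\pi')-J(\pi)-(k^2+3)K\,h(\pi,\pi')^2\big].$$

Here $G\ge0$ is a stationarity gap: $G(\pi)=0$ means that no policy in $\Pi$ improves on $\pi$ to first order in $h$. Its minimum over $n$ rounds is $O(1/n)$.

### 5.3 Worst-Case Error at Every Scale

Fix radii $\ell_0,\eta_0,\delta_0\in[0,\infty]$. Let $\mathcal C$ be the class of instances with $\ell\le\ell_0$, $\eta\le\eta_0$ and $\delta\le\delta_0$. Define
$$x=\min\{1,\delta_0,\ell_0+\eta_0\},\qquad y=\min\{1,\eta_0,\ell_0+\delta_0\},$$
$$\sigma_1=\min\{1,\sigma\},\qquad R=\gamma\sqrt y\,\min\{1,\sqrt{Hx}\}.$$
We write $\asymp$ for equality up to absolute constant factors.

**Theorem 5.6 (Matching bounds).** For all $\gamma$, $\sigma$ and radii, the following hold.

**(a)** $\displaystyle\sup_{\mathcal C}\big(\tilde L(\pi')-J(\pi')\big)\asymp H\varepsilon\big(R+\min\{1,x/\sigma_1^2\}\big)$.

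**(b)** If $\delta_0\ge\eta_0$, in particular if $\delta$ is unconstrained, then
$$\sup_{\mathcal C}\big(L^\circ(\pi')-J(\pi')\big)\asymp H\varepsilon\big(R+\sqrt y\,\min\{1,\sqrt x/\sigma_1\}\big).$$

**(c)** Every function $\Psi$ of $(J(\pi),d_\mu,\mu,\pi,\pi',A)$ satisfies $\sup_{\mathcal C}|\Psi-J(\pi')|\ge H\varepsilon R/72$.

Part (a) identifies, up to an absolute constant, the smallest valid penalty that depends only on the parameters of (1). Part (c) applies to every per-step weighting rule, including exact importance sampling.

For $\gamma\ge1/2$, parts (b) and (c) give a threshold. If $\sigma\ge\sqrt{1-\gamma}$, then $L^\circ$ is optimal among all such rules up to an absolute constant. For smaller $\sigma$, it loses a factor of order $\sqrt{1-\gamma}/\sigma$ at small radii.

### 5.4 Finite-Sample Control

Fix $\pi'$ and draw $N$ independent pairs $s_i\sim d_\mu$, $a_i\sim\mu(\cdot|s_i)$. Let $\widehat L^\circ$ be $L^\circ(\pi')$ with the expectation replaced by the sample mean.

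**Theorem 5.7 (Sampling error and minimax rate).**

**(a)** For every $\mu$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$|\widehat L^\circ-L^\circ(\pi')|\le H\varepsilon\left(e^{\sigma^2/8}\sqrt{\frac{8\eta\log(2/\alpha)}N}+\frac{4\sigma e^{\sigma^2/2}\log(2/\alpha)}N\right).$$

**(b)** Let $\gamma\ge1/2$, $\sqrt{1-\gamma}\le\sigma\le2$ and $\delta_0\ge\eta_0>0$. As an estimator of $J(\pi')$, the worst-case root-mean-square error of $\widehat L^\circ$ over $\mathcal C$ is
$$\asymp H\varepsilon\sqrt y\,\big(\min\{1,\sqrt{Hx}\}+N^{-1/2}\big).$$
No estimator based on the samples and $(J(\pi),\mu,\pi,\pi',A)$ does better by more than an absolute constant. The undamped sample mean of $(\rho'-\rho)A$ has unbounded variance over $\mathcal C$.

Compared with the Hoeffding bound of Lu et al. (2026, Theorem 5.4) for $\tilde L$, the leading term in (a) gains a factor of order $\sqrt\eta$ and has $e^{\sigma^2/8}$ in place of $e^{\sigma^2/2}$.

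## 6 Conclusion and Future Work

The optimal cost of Gaussian damping in the attenuated surrogate is linear in the KL divergence, with coefficient $\kappa_\sigma$. For the objective that GIPO ascends, damping only adds a term of order $1+1/\sigma$ to a trust-region coefficient of order $\sqrt H$.

Like (1), these results assume exact advantages. Corollary 5.5 concerns a penalized population update, and Theorem 5.7 concerns a fixed candidate and independent samples. Learned critics and unpenalized stochastic updates remain to be analyzed.

## A Additional Proofs

Below, $J,L,\tilde L,L^\circ$ are evaluated at $\pi'$ unless an argument is shown. Let $T$ be geometric, with $\Pr(T=t)=\gamma^{t-1}/H$ for $t\ge1$. Its mean is $H$.

### A.1 Proof of Lemma 5.1

**Step 1: The error identity.** Let $g(s)=\sum_a\pi'(a|s)A(s,a)$. Since $A$ has mean zero under $\pi$, we have $|g(s)|\le2\varepsilon D_{\rm TV}(\pi(\cdot|s),\pi'(\cdot|s))$.

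The performance difference identity of Kakade and Langford (2002) is $J-J(\pi)=H\,\mathbb E_{d_{\pi'}}g$. Hence $J-L=H(\mathbb E_{d_{\pi'}}g-\mathbb E_{d_\mu}g)$, which gives the bound on $|J-L|$.

**Step 2: Occupancies.** Jensen's inequality gives $\Lambda=\gamma\,\mathbb E_T\sqrt T\le\gamma\sqrt H$. Let $P_t,Q_t$ be the laws of $(s_0,a_0,\dots,s_t)$ under $p,q$. Since $P_0=Q_0$,
$$D_{\rm TV}(d_p,d_q)\le\gamma\,\mathbb E_T\,D_{\rm TV}(P_T,Q_T)\le\gamma.$$

Summing out one step at a time gives
$$\sum\sqrt{P_tQ_t}\ge(1-h(p,q)^2/2)^t\ge1-t\,h(p,q)^2/2.$$
Thus $D_{\rm TV}(P_t,Q_t)\le\sqrt t\,h(p,q)$, which gives the second bound.

Let $k_j$ be the expected policy divergence $D_{\rm KL}(p\|q)$ at time $j$ under $p$. The chain rule gives $D_{\rm KL}(P_t\|Q_t)=\sum_{j<t}k_j\le tD^{\max}_{\rm KL}(p,q)$, and Pinsker's inequality yields the third bound. The fourth follows from Pinsker's and Jensen's inequalities, because
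$$\mathbb E_T\sum_{j<T}k_j=\sum_{j\ge0}\gamma^jk_j=H\,\mathbb E_{s\sim d_p}D_{\rm KL}(p\|q).\qquad\square$$

### A.2 Proof of Lemma 5.2

**Step 1: A family of minorants.** Put $z=\log\rho$. Taylor's theorem gives $\phi(\rho)\ge\min\{1,\rho\}z^2/2$. We claim that, for every $d\ge0$,
$$\rho\,\omega(\rho)\ge e^{-d}(1+d+z)-\phi(\rho)/\sigma^2.\tag{8}$$
Both cases below use the tangent inequality $e^v\ge e^{-d}(1+d+v)$.

- If $z\le0$, then $\rho\omega\ge\rho-\rho z^2/(2\sigma^2)\ge e^z-\phi/\sigma^2$. Apply the tangent inequality with $v=z$.
- If $z>0$, apply it with $v=z-z^2/(2\sigma^2)$, and use $e^{-d}z^2/2\le\phi$.

Taking $d=0$ in (8) gives $\rho(1-\omega)\le(1+\sigma^{-2})\phi$. Thus $\kappa_\sigma\le1+\sigma^{-2}$.

**Step 2: Square-root estimates.** For $u\ge0$, the inequality $\tanh(u/2)\le u/2$ gives $1-e^{-u}\le u/(1+u/2)$. Hence, for $w\ge0$,
$$1-e^{-2w^2}\le\frac{2w^2}{1+w^2}\le w.\tag{9}$$
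Put $v=|\log\rho|/2>0$. Then
$$\frac{\sqrt\rho}{|\sqrt\rho-1|}\le\frac1{1-e^{-v}}\le1+\frac1v.$$
By (9), $1-\omega\le\min\{1,v/\sigma\}$, so $\lambda_\sigma\le1+1/\sigma$. Similarly, $\sqrt{1-\omega}\le\min\{1,\sqrt2v/\sigma\}$ gives
$$\rho(1-\omega(\rho))\le(1+\sqrt2/\sigma)^2(\sqrt\rho-1)^2.\tag{10}$$

**Step 3: The attenuated surrogate.** We have $|L-\tilde L|\le H\varepsilon\Delta$, where $\Delta=\mathbb E[\rho'(1-\omega(\rho'))]\le1$. Note that $\mathbb E\rho'=1$ and $\mathbb E\phi(\rho')=-\mathbb E\log\rho'=\bar\delta$.

The definition of $\kappa_\sigma$ gives $\Delta\le\kappa_\sigma\bar\delta$. Averaging (8) with $d=\bar\delta$ gives $\Delta\le1-e^{-\bar\delta}+\bar\delta/\sigma^2$. Averaging (10) completes (2).

**Step 4: The integrated surrogate.** Since $\mathbb E[\rho A]=0$,
$$L-L^\circ=H\,\mathbb E\Big[A\int_\rho^{\rho'}(1-\omega(t))\,dt\Big].\tag{11}$$
The integral has absolute value at most $|\rho'-\rho|$, whose mean is at most $2h(\pi,\pi')$.

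For the other bound, put $u=\sqrt\rho$ and $v=\sqrt{\rho'}$, and substitute $t=w^2$. The definition of $\lambda_\sigma$ and the inequality $|w-1|\le|u-1|+|w-u|$ give
$$\Big|\int_\rho^{\rho'}(1-\omega)\Big|\le2\lambda_\sigma\Big|\int_u^v|w-1|\,dw\Big|\le\lambda_\sigma|v-u|\big(2|u-1|+|v-u|\big).$$
The norms of $v-u$ and $u-1$ in $L^2(\mu(\cdot|s))$ are $h_s(\pi,\pi')$ and $h_s(\mu,\pi)$. Cauchy–Schwarz at each state proves (3). $\square$

### A.3 Two Families of Instances

In all our constructions the reward has mean zero under $\pi$ at every state. Therefore $V_\pi=0$, $J(\pi)=0$ and $A=r$.

**The rare-action bandit.** There is one state and there are three actions. For $0<p\le1/4$, let $\nu_p=(p,\frac12,\frac12-p)$. Take
$$\mu=\nu_p,\qquad \pi=\nu_q,\qquad \pi'=\nu_{q'},\qquad r=-\varepsilon\,(1,-2q,0).$$
Here $J=L$. The second action has ratio one and the third has zero advantage, so
$$\tilde L-J=H\varepsilon\,q'\big(1-\omega(q'/p)\big),\qquad L^\circ-J=H\varepsilon\int_q^{q'}\big(1-\omega(t/p)\big)\,dt.\tag{12}$$
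Bounding KL by $\chi^2$ gives
$$D_{\rm KL}(\nu_p\|\nu_q)\le2(p-q)^2/q.\tag{13}$$

**The parabolic chain.** This is a discrete version of the parabolic Azéma martingale (see Émery, 1989). Fix $n\ge1$. The states are $(t,X)$ with $0\le t\le n$ and $X=\pm\sqrt t$, starting at $(0,0)$. An action $(u,w)\in\{\pm1\}^2$ earns $-\varepsilon w\operatorname{sgn}X$ and leads to $(t+1,u\sqrt{t+1})$. After time $n$, the process enters an absorbing state with zero reward, where all policies agree.

Define
$$b_0(u)=\frac12\Big(1+\frac{uX}{\sqrt{t+1}}\Big),\qquad \xi=u\sqrt{t+1}-X.$$
Under $b_0$, the increment $\xi$ has mean $0$ and variance $t+1-X^2=1$. For small $\theta,\beta>0$, let $b_\theta=(1+\theta\xi)b_0$ and $c_\beta(w)=(1+\beta w)/2$. Take
$$\mu=b_0\otimes c_\beta,\qquad \pi=b_\theta\otimes c_0,\qquad \pi'=b_\theta\otimes c_\beta.$$

Each increment has conditional mean $\theta$ under $\pi'$ and $0$ under $\mu$. For $1\le t\le n$, the mean of $\operatorname{sgn}X_t=X_t/\sqrt t$ is therefore $\theta\sqrt t$ under $\pi'$ and $0$ under $\mu$. Consequently
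$$L=0,\qquad J=-H\varepsilon\,\theta\beta\,\Lambda_n,\qquad \Lambda_n=(1-\gamma)\sum_{t=1}^n\gamma^t\sqrt t.\tag{14}$$
For fixed $n$ and $\theta,\beta\to0$, Taylor expansion gives
$$\delta\sim\theta^2/2,\qquad \eta\sim\beta^2/2,\qquad h(\mu,\pi')\sim\theta/2,\qquad h(\pi,\pi')\sim\beta/2.\tag{15}$$

### A.4 Proof of Theorem 5.3

**Step 1: Part (a).** Apply Lemma 5.1 directly, and also through the intermediate occupancy $d_\pi$. This gives
$$D_{\rm TV}(d_\mu,d_{\pi'})\le\frac{\Lambda}{\sqrt2}\min\{\sqrt\delta,\sqrt\ell+\sqrt\eta\}.$$
At every state, the total variation between $\pi$ and $\pi'$ is at most $\sqrt{\eta/2}$. Lemma 5.1 and (2) now give (4).

**Step 2: Part (b).** The first claim is $\Lambda\le\gamma\sqrt H$. For the second, assume $S_\tau<1$, since otherwise $B_\sigma\le1$ suffices.

Put $w=\sqrt{\delta/2}$. Then $e^{-\tau}<(1-w)/2\le e^{-2w}$, because $(1-w)e^{2w}\le e/2$. Thus $\tau^2/2>2w^2=\delta$. Also, (9) gives $1-e^{-\delta}\le w$. Hence
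$$B_\sigma(\bar\delta)\le1-e^{-\delta}+\delta/\sigma^2\le S_\tau.$$

**Step 3: Part (c).** In the chain, set $\theta=\beta^2$ and let $\beta\to0$. By (15), $\sqrt{\eta\delta}\sim\theta\beta/2$ and $\delta=o(\theta\beta)$. By (2), $\tilde L-L=o(\theta\beta)$. Equation (14) then forces $c_1\ge2\Lambda_n$. Let $n\to\infty$.

In the bandit, fix $\rho\ne1$, set $q=q'=\rho p$, and let $p\to0$. Then $\eta=0$ and $\delta=p\,\phi(\rho)+O(p^2)$. By (12), $c_2\ge\rho(1-\omega(\rho))/\phi(\rho)$. Take the supremum over $\rho$.

**Step 4: Part (d).** With multiplier $m$, the same bandit has error $H\varepsilon p(\rho-m(\rho))$. Therefore $c_2\ge(\rho-e^{\sigma^2/2})/\phi(\rho)$ for all $\rho\ne1$. Letting $\rho\to\infty$ gives $c_2\ge1$.

If $\sigma<1$, take $\rho=1/(1-\sigma^2)$. Then
$$\rho-\frac{\phi(\rho)}{\sigma^2}=\int_0^1\frac{dt}{1-\sigma^2t}\ge\int_0^1e^{\sigma^2t}\,dt\ge e^{\sigma^2/2},$$
so $c_2\ge\sigma^{-2}$. $\square$

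### A.5 Proofs of Theorem 5.4 and Corollary 5.5

**Step 1: Upper bounds.** Lemma 5.1 and the triangle inequality give
$$D_{\rm TV}(d_\mu,d_{\pi'})\le\gamma\sqrt{H/2}\,\big(\sqrt{\bar\ell}+\sqrt\eta\big).$$
Hence $|J-L|\le2H\varepsilon\gamma\sqrt H(\sqrt{\bar\ell\eta}+\eta)$. Adding (3), with $\mathbb Eh_s(\mu,\pi)\le\sqrt{\bar\ell}$ and $h(\pi,\pi')\le\sqrt\eta$, proves (6).

Lemma 5.1 also gives $|J-L|\le4H\varepsilon\Lambda\,h(\mu,\pi')h(\pi,\pi')$. The triangle inequality for $h$ and (3) prove (7).

**Step 2: Sharpness.** Suppose the lower bound in (7) holds with constant $K'$.

In the chain, set $\beta=\theta^2$ and let $\theta\to0$. By (15) and the triangle inequality, $h(\mu,\pi)\sim\theta/2$, so the penalty is $K'(1+o(1))\theta\beta/4$. All ratios are $1+O(\theta)$ and $\mathbb E|\rho'-\rho|\le\beta$, so (11) gives $L^\circ-L=O(\theta^2\beta)$. By (14), $K'\ge4H\varepsilon\Lambda_n$ for every $n$.

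In the bandit, take $q=pu^2$ and $q'=pv^2$ with $0<u<v$ and $u\ne1$. As $p\to0$,
$$h(\mu,\pi)\sim\sqrt p\,|u-1|,\qquad h(\pi,\pi')\sim\sqrt p\,(v-u).$$
Using (12) and then letting $v\downarrow u$ gives $K'\ge2H\varepsilon\,u(1-\omega(u^2))/|u-1|$. Altogether,
$$K'\ge H\varepsilon\max\{4\Lambda,2\lambda_\sigma\}\ge K/2.$$

**Step 3: The corollary.** Put $z_n=h(\mu_n,\pi_n)$ and $v_n=h(\pi_n,\pi_{n+1})$. For $\pi'\in\Pi$, write $v=h(\pi_n,\pi')$. The two sides of (7) give
$$J(\pi_{n+1})-Kv_n^2\ge M_n(\pi_{n+1})\ge M_n(\pi')\ge J(\pi')-2Kz_nv-3Kv^2.$$
Taking $\pi'=\pi_n$ proves monotonicity. Using $2z_nv\le z_n^2/k^2+k^2v^2$ and taking the supremum over $\pi'$ gives
$$J(\pi_{n+1})-J(\pi_n)\ge G(\pi_n)+K(v_n^2-z_n^2/k^2).\tag{16}$$

The triangle inequality and Cauchy–Schwarz give $z_n^2\le k\sum_{i=1}^{\min\{k,n\}}v_{n-i}^2$. Thus $\sum_{n<N}z_n^2\le k^2\sum_{n<N}v_n^2$ for every $N$. Summing (16) completes the proof. $\square$

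### A.6 Proof of Theorem 5.6

**Step 1: Upper bounds.** The triangle inequality and $h^2\le\min\{2,D^{\max}_{\rm KL}\}$ give
$$h(\mu,\pi')^2\le2x,\qquad h(\pi,\pi')^2\le2y.$$
By Lemma 5.1, $|J-L|\le8H\varepsilon R$. By (2), $|L-\tilde L|\le12H\varepsilon\min\{1,x/\sigma_1^2\}$.

If $\delta_0\ge\eta_0$, then $y\le x$ and $h(\mu,\pi)\le2\sqrt{2x}$. In that case (3) gives
$$|L-L^\circ|\le20H\varepsilon\sqrt y\,\min\{1,\sqrt x/\sigma_1\}.$$

**Step 2: Reductions for the lower bounds.** We may assume $x>0$, since otherwise all the claimed lower bounds are zero. The definitions imply $|x-y|\le\ell_0$. Negating the reward negates $\tilde L-J$ and $L^\circ-J$, so their suprema equal the suprema of their absolute values. It suffices to attain each summand in (a) and (b) on a separate instance.

**Step 3: Two indistinguishable MDPs.** Let $\theta=\sqrt x/2$ and $\beta=\sqrt y/2$. Actions are $u=\pm1$. At every state, let $u$ have mean $0$ under $\mu$, mean $\theta-\beta$ under $\pi$, and mean $\theta$ under $\pi'$.

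For two laws on $\{\pm1\}$ with means $m,m'\in[-\frac12,\frac12]$,
$$D_{\rm KL}\le\chi^2\le\tfrac43(m-m')^2.\tag{17}$$
Hence $\delta\le x/3$, $\eta\le y/3$ and $\ell\le(\sqrt x-\sqrt y)^2/3\le|x-y|$. All three constraints hold.

The states are $(t,X)\in\mathbb Z_{\ge0}\times\mathbb Z$, starting at $(0,0)$. In the MDP $\mathcal M^\pm$, action $u$ leads to $(t+1,X\pm u)$. Both MDPs have reward
$$r=\frac\varepsilon2(u-\theta+\beta)\sin(\psi_tX),\qquad \psi_t=\arctan\min\Big\{\frac1{\sqrt t},\frac1{\theta t}\Big\},\quad\psi_0=0.$$
Thus $|A|=|r|\le\varepsilon$. Because $\mu$ is uniform, the two instances share $d_\mu$, and hence all the arguments of $\Psi$. Their returns are
$$J^\pm=\pm\frac{\varepsilon\beta}2\sum_{t\ge1}\gamma^t\operatorname{Im}\big[(\cos\psi_t+i\theta\sin\psi_t)^t\big].$$

Put $f_t=\min\{1,\theta\sqrt t\}$. The complex power has modulus at least $(1+1/t)^{-t/2}\ge e^{-1/2}$. Its argument is $t\arctan(f_t/t)\in[\frac34f_t,f_t]$. Since $\sin v\ge\frac45v$ on $[0,1]$, its imaginary part is at least $f_t/3$.

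Each value of $T$ has probability at most $1/H$, so $\Pr(T>H/2)\ge1/2$. Therefore
$$\sum_{t\ge1}\gamma^tf_t=\gamma H\,\mathbb E_Tf_T\ge\frac{\gamma H}2\min\{1,\sqrt{Hx/8}\}\ge\frac{\gamma H}6\min\{1,\sqrt{Hx}\}.$$
Thus $J^+=-J^-\ge H\varepsilon R/72$. Any common value of $\Psi$ errs by at least this much on one of the two instances. This proves (c) and supplies the term $R$ in (a) and (b).

**Step 4: The damping terms.** Set
$$v=\max\{\sigma,\sqrt x\},\qquad d=\min\{1,v\}=\max\{\sigma_1,\sqrt x\},$$
$$g=1-e^{-v}\in[d/2,d],\qquad \zeta=\min\{1,\sqrt{y/x}\}.$$
In the bandit, take
$$q'=\frac{x}{4d^2}=\frac14\min\{1,x/\sigma_1^2\},\qquad q=q'(1-g\zeta),\qquad p=q'(1-g).$$
By (13), $\delta\le2q'g^2\le x/2$ and $\eta\le2q'g^2\zeta^2\le y/2$. Since $1-g\zeta\ge1-\zeta$,
$$\ell\le\frac{2q'g^2(1-\zeta)^2}{1-g\zeta}\le\frac x2(1-\zeta^2)=\frac{(x-y)_+}2\le\ell_0.$$
The instance therefore lies in $\mathcal C$.

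Since $q'/p=e^v\ge e^\sigma$, equation (12) gives $\tilde L-J\ge(1-e^{-1/2})H\varepsilon q'$. This completes (a).

For (b) we have $y\le x$. On the upper half of $[q,q']$, every $t$ satisfies $t\ge(p+q')/2\ge\sqrt{pq'}$, so $t/p\ge e^{\sigma/2}$. By (12),
$$L^\circ-J\ge(1-e^{-1/8})H\varepsilon\,\frac{q'g\zeta}2\ge\frac{1-e^{-1/8}}{16}\,H\varepsilon\sqrt y\,\min\{1,\sqrt x/\sigma_1\}.\qquad\square$$

### A.7 Proof of Theorem 5.7

**Step 1: Concentration.** Let $Y=(F(\rho')-F(\rho))A$. With $z=\log w$, the derivative of $w\mapsto F(w^2)$ is $2e^{z-2z^2/\sigma^2}\le2e^{\sigma^2/8}$. Therefore
$$\mathbb EY^2\le4e^{\sigma^2/4}\varepsilon^2h(\pi,\pi')^2,\qquad |Y-\mathbb EY|\le2\varepsilon F(\infty).\tag{18}$$

For centered i.i.d. variables with variance at most $V$ and absolute value at most $M$, Bernstein's inequality bounds the absolute sample mean by
$$\sqrt{\frac{2V\log(2/\alpha)}N}+\frac{2M\log(2/\alpha)}{3N}$$
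with probability at least $1-\alpha$. Using $h(\pi,\pi')^2\le\eta$ proves (a).

**Step 2: The upper bound in (b).** Here $1/\sigma_1\le\sqrt H$. Step 1 of A.6 therefore bounds the bias by a constant times $H\varepsilon\sqrt y\min\{1,\sqrt{Hx}\}$. By (18), $h(\pi,\pi')^2\le2y$ and $\sigma\le2$, the standard deviation is at most a constant times $H\varepsilon\sqrt{y/N}$.

**Step 3: The lower bound in (b).** The samples have the same law in $\mathcal M^+$ and $\mathcal M^-$. Every estimator thus has root-mean-square error at least $H\varepsilon R/72$ on one of them. Since $\gamma\ge1/2$, this gives the first term.

For the second term, keep the policies of Step 3 of A.6. Use two absorbing states $s=\pm1$ and the reward $\frac\varepsilon2s(u-\theta+\beta)$. Consider two initial distributions, with means $\pm m$ for $m=1/(4\sqrt N)$. The returns are $\pm H\varepsilon\beta m/2$.

By (17), the two sample laws have KL divergence at most $1/3$, and hence total variation below $1/2$. On one of the two instances, any estimator therefore errs by at least $H\varepsilon\beta m/2$ with probability at least $1/4$. This gives the term $H\varepsilon\sqrt{y/N}$.

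**Step 4: The undamped estimator.** In the bandit, take $q'=y/4$ and $q=p\to0$. By (13), these instances lie in $\mathcal C$. The variable $(\rho'-\rho)A$ has bounded mean, while its second moment is at least $\varepsilon^2(q'-p)^2/p\to\infty$. $\square$
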